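# Asymptotics for the Deepest Point of a Rounded Sample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spherical normal sample of size $n$ is rounded to a cubic grid with mesh of order $n^{-1/2}$, and the limit behavior of its deepest points (Tukey medians) is found. In the plane they converge to a random polygon, possibly degenerate, whose vertices have rational grid coordinates. Their centroid has a discrete limit law, with an atom at every rational point. In three or more dimensions there is positive probability that rounding has no first order effect at all. If the grid is refined after passage to the limit, the probability of an effect decays as a power in dimensions three and higher. In the plane the effect is certain but exponentially small, and its exponent has an exponential limit law.

## Introduction

Observations are recorded to finitely many digits. On the line the effect on the median is simple: for odd $n$, the median of the rounded sample is the rounded median. We ask what rounding does to the point of greatest halfspace depth when the mesh is comparable with the standard error. The answer in the plane differs from the answer in space.

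For exact observations in the plane, Nolan (1988) showed that the deepest point converges to the best uniform fit of a linear function to a Gaussian process on the circle. Her proof turns on the *zeroes* of the fit, the directions in which the residual is smallest. Bai and He (1999) proved the higher dimensional analogue that she conjectured, and Massé (2002) weakened the assumptions. Minsker and Shen (2024) showed that the deepest points of a normal sample form a set of diameter $o_p(n^{-1/2})$. These results concern continuous distributions. Work on rounding, such as Janson (2006) and Schneeweiss, Komlos and Ahmad (2010), concentrates on moments and regression. We know of no earlier limit theorem for the present problem. It turns out to depend on how well Nolan's zeroes can be approximated by rational directions.

Take the mesh as the unit of length. Let $\xi_1,\dots,\xi_n$ be a sample from $N(\theta,\sigma^2I)$ on $\mathbf R^d$, $d\ge2$, where $\theta$ is fixed and $\sigma=\sigma_n$ satisfies

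$$(1)\qquad \sigma\sqrt{2\pi/n}\to\lambda\in(0,\infty).$$

Equivalently, data of unit variance are recorded with mesh $1/\sigma$, so large $\lambda$ means a fine grid. Let $X_i$ be the point of $\mathbf Z^d$ nearest to $\xi_i$, and let $P_n$ be the empirical measure of the $X_i$. For a unit vector $u$, put $H_{u,t}=\{x:u'x\ge u't\}$ and

$$(2)\qquad F_n(u,t)=\sigma\sqrt{2\pi}\,(P_nH_{u,t}-\tfrac12),\qquad D_n(t)=\inf_uF_n(u,t).$$

The deepest points of the rounded sample form the compact convex set $M_n$ of maximizers of $D_n$. Write $T_n$ for a deepest point of the unrounded sample.

Let $Z$ be the continuous centered Gaussian process on the unit sphere with covariance $1/4-\arccos(u'v)/2\pi$. Its paths are odd. Define

$$(3)\qquad Y(u)=u'\theta+\lambda Z(u),\qquad D_0(t)=\min_u[Y(u)-u't].$$

Almost surely $D_0$ has a unique maximizer $t^*$ (Nolan 1988; Bai and He 1999; Minsker and Shen 2024, Lemma B.1). Put $C=D_0(t^*)$ and $R(u)=[Y(u)-u't^*-C]/\lambda$. The residual $R$ is nonnegative and does not depend on $\lambda$ or $\theta$. The origin lies in the convex hull of its zeroes, since otherwise $t^*$ could be improved.

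## Main Results

Throughout, $q$ denotes a vector of $\mathbf Z^d$ with coprime coordinates. The directions $u_q=q/|q|$ are called *rational*. With $\psi(z)=\lceil z\rceil-z-\frac12$, define

$$(4)\qquad f_q(t)=Y(u_q)-\frac{\lceil q't\rceil-\frac12}{|q|}=Y(u_q)-u_q't-\frac{\psi(q't)}{|q|},\qquad D(t)=\inf_qf_q(t).$$

The directions of long vectors $q$ are dense, so $D\le D_0$. The upper level sets of $D$ are compact and convex, so its maximizers form a nonempty compact convex set $M$. Let $\Delta=C-\max D$ be the depth lost to rounding. If $\Delta=0$ then $M=\{t^*\}$.

**(5) Theorem:** *Let $d\ge2$ and assume (1). The samples and $Z$ can be constructed on one probability space so that, in probability, $T_n\to t^*$, $D_n\to D$ uniformly on bounded sets, and $\sup_{t\in M_n}\operatorname{dist}(t,M)\to0$. Moreover, $\mathbf P\{M=\{v\}\}>0$ for every $v\in\mathbf Q^d$.*

**(6) Theorem:** *Let $d=2$. Almost surely $M$ is the convex hull of finitely many rational points, and $\Delta>0$. With positive probability $M$ has nonempty interior. In the construction of (5),*
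$$\mathbf P\{M_n\ne M\text{ and }M\text{ is not a single point}\}\to0.$$
*Hence the centroid of $M_n$ has a discrete limit law whose set of atoms is $\mathbf Q^2$.*

**(7) Theorem:** *Let $d\ge3$. Then $\mathbf P\{\Delta=0\}>0$ for every $\lambda$ and $\theta$, and*
$$\mathbf P\{\Delta>0\}=\lambda^{-2(d-1)+o(1)}\qquad\text{as }\lambda\to\infty.$$
*In the construction of (5), $\sup_{t\in M_n}|t-T_n|\to0$ in probability on $\{\Delta=0\}$. Hence every limit law of a point selected from $M_n$ has an absolutely continuous component.*

**(8) Theorem:** *Let $d=2$. As $\lambda\to\infty$, the variable $\lambda^{-2}\log(1/\Delta)$ converges in distribution to the exponential law with mean $2\pi/3$.*

The role of the dimension can be seen before any proof. By (4) and the uniqueness of $t^*$, we have $\Delta>0$ exactly when some $q$ satisfies

$$(9)\qquad \lambda|q|R(u_q)<\psi(q't^*).$$

Call such a $q$ a *cut*. Near a zero, $R$ grows like the square root of the distance, so the chance of (9) should be of order $(\lambda|q|)^{-2(d-1)}$. The sum over $\mathbf Z^d$ converges if $d\ge3$ and diverges logarithmically if $d=2$.

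The proofs use the expansion of $Z$ in spherical harmonics. The coefficients are independent. Their variance is zero in even degrees, and in odd degree $k$ it is proportional to $[\Gamma(k/2)/\Gamma((k+d)/2)]^2\asymp k^{-d}$, the squared multiplier of the hemispherical transform (Rubin 1999). So every continuous odd function lies in the support of $Y$. By the Cameron–Martin theorem, adding a smooth odd function to $Y$ gives an equivalent law. Splitting off the first harmonic gives

$$(10)\qquad Z(u)=Z_0(u)+u'\gamma,$$

with $\gamma$ a nondegenerate spherical normal vector independent of $Z_0$. The residual $R$ is a function of $Z_0$. Given $Z_0$, the point $t^*$ is a translate of $\lambda\gamma$.

**Proof of (5):** We compute the expected measure of a halfspace, add the noise, and then construct the atoms.

Let $B$ be a standard Brownian motion, and put $\psi_s(z)=\mathbf E\psi(z+B(s^2))$. Off the integers, $\psi$ is odd about each point of $\frac12\mathbf Z$, and $\psi(z)=\frac12-z$ on $(0,1)$. Reflection and optional stopping give, for $0<z<\frac12$,

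$$(11)\qquad 0\le\psi_s(z)=\psi(z)-\tfrac12\mathbf P\{z+B\text{ first leaves }(0,\tfrac12)\text{ at }0,\text{ by time }s^2\}.$$

By oddness, $\psi_s\le\max(\psi,0)$ everywhere. Define
$$e_n(u,t)=\sigma\sqrt{2\pi}\,[\mathbf P\{\xi_1\in H_{u,t}\}-\mathbf P\{X_1\in H_{u,t}\}].$$

(12) *Let $u_n\to u$, with $t_n$ bounded. If $u$ is irrational then $e_n(u_n,t_n)\to0$. If $u=u_q$ then*
$$e_n(u_n,t_n)=\psi_{s_n}(q't_n)/|q|+o(1),\qquad s_n=\sigma|q-(q'u_n)u_n|.$$

To prove this, choose a basis $b_1,\dots,b_{d-1},w$ of $\mathbf Z^d$ with $u'w>0$. In the rational case arrange that $q'b_j=0$ and $q'w=1$. Let $\Lambda$ be the lattice generated by the $b_j$. The line $\{x+rw\}$ meets the boundary of $H_{u_n,t_n}$ at $y(x)=x+\zeta(x)w$, where $\zeta(x)=u_n'(t_n-x)/u_n'w$.

Let $p$ be the density of $\xi_1$. The midpoint rule lets us replace $\mathbf P\{X_1=x\}$ by $p(x)$, with total error $O(\sigma^{-2})$. For $x\in\Lambda$, it then replaces $\sum_{j\ge\zeta(x)}p(x+jw)$ by an integral that starts at $\lceil\zeta\rceil-\frac12=\zeta+\psi(\zeta)$. We replace that integral in turn by
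$$\int_0^\infty p(y(x)+rw)\,dr-\psi(\zeta(x))\,p(y(x)).$$
Summed over $\Lambda$, the errors are $O(\sigma^{-2})$: they are bounded by second derivatives of $p$ summed over space and first derivatives summed over a hyperplane. By the midpoint rule in $x$, the displayed integrals sum to $\mathbf P\{\xi_1\in H_{u_n,t_n}\}+O(\sigma^{-2})$. The points $y(x)$ form a lattice in the boundary with cell volume $1/u_n'w$. Therefore
$$e_n(u_n,t_n)=(u'w)\,\mathbf E\psi(\zeta(V_n))+o(1),$$
where $V_n\in\Lambda$ has probabilities proportional to $p(y(x))$. By Riemann sums, $(y(V_n)-t_n)/\sigma$ converges to a standard normal vector in $u^\perp$. Also, a shift by $v_n\in\Lambda$ with $|v_n|=o(\sigma)$ changes the law of $V_n$ by $o(1)$ in total variation.

Argue along subsequences, and fix an integer $k\ne0$. If $u$ is irrational, then $ku'b_j/u'w\notin\mathbf Z$ for some $j$; take $v_n=b_j$. If $u=u_q$ and $s_n\to\infty$, then for some $j$ we have $u_n'b_j\to0$ and $\sigma|u_n'b_j|\to\infty$; take for $v_n$ a multiple of $b_j$ with $ku_n'v_n/u_n'w\to\frac12$. In both cases shift invariance forces $\mathbf E\exp(2\pi ik\zeta(V_n))\to0$. So $\zeta(V_n)$ is asymptotically uniform modulo one, and $e_n\to0$. This agrees with (12), because $\psi_s\to0$ uniformly as $s\to\infty$.

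If $u=u_q$ and $s_n$ is bounded, then $\zeta(V_n)=q'y(V_n)=q't_n+s_nN_n$, where the distribution function of $N_n$ converges uniformly to the standard normal one. The functions $x\mapsto\psi(q't_n+s_nx)$ are bounded, and have uniformly bounded variation on compact sets. Since $u'w=1/|q|$, this proves (12).

Now add the noise. The empirical process of the $\xi_i$, indexed by the $H_{u,\theta}$, converges weakly to $Z$. The representation theorem (Pollard 1990, Theorem 9.4) puts the samples and $Z$ on one space where the convergence is uniform almost surely. For bounded $t$, the events $\{X_1\in H_{u,t}\}$ and $\{\xi_1\in H_{u,\theta}\}$ differ by sets of probability at most $\delta\asymp1/\sigma$. These sets form classes of bounded Vapnik–Červonenkis dimension. Over such classes the expected supremum of the empirical process is $O(\sqrt{\delta\log(1/\delta)}+n^{-1/2}\log(1/\delta))$ (Koltchinskii 2011, Theorem 3.12). Thus, uniformly in $u$ and bounded $t$,

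$$(13)\qquad F_n(u,t)=Y(u)-u't-e_n(u,t)+o_p(1).$$

Fix a path of $Y$ and a bounded sequence $t_n$. If $u_n$ converges, (12) and the bound $\psi_s\le\max(\psi,0)$ give
$$Y(u_n)-u_n't_n-e_n(u_n,t_n)\ge D(t_n)-o(1).$$
If $u_n\equiv u_q$, the left side equals $f_q(t_n)+o(1)$. On a bounded set, $D$ is uniformly approximated by a minimum of finitely many $f_q$: use all the short vectors, and some long ones whose directions form a fine net. Hence $D_n\to D$ uniformly on bounded sets.

The convergence of the maximizers follows, because $D_n$ has convex upper level sets and $D$ has compact ones. The same argument without $e_n$ gives $T_n\to t^*$.

For the atoms we use *wells*. Given finitely many nonparallel $q_i$ and numbers $w_i<0$, there is a continuous odd $W$ with $W(u_{q_i})=w_i$, with $W\ge w_i$ on a small cap about $u_{q_i}$, and with $W\ge0$ off these caps. The caps can be so small that every other $q$ pointing into them is as long as we please.

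Let $v\in\mathbf Q^d$. In a suitable basis of $\mathbf Z^d$, $v=(a/N,0,\dots,0)$. In the dual basis take $q_0=-(N,N+1,1,\dots,1)$, $q_1=(N,1,0,\dots,0)$, and the coordinate vectors $q_2,\dots,q_d$. These positively span $\mathbf R^d$, and every $q_i'v$ is an integer. Put $w_i=-1$ and $\eta=\min_i1/(8|q_i|)$.

With positive probability, $Y$ is uniformly within $\eta$ of $W(u)+u'v$. For small caps we then have $D(v)\ge-1-2\eta$. Any $t\ne v$ has $q_i't>q_i'v$ for some $i$, and so
$$D(t)\le-1+\eta-1/(2|q_i|)\le-1-3\eta.$$
Thus $M=\{v\}$. ∎

**Proof of (6):** We show that a single direction determines the maximal depth, deduce the shape of $M$, and then return to the sample.

Identify $u$ with its angle $\phi$. On a half circle, $\sqrt\pi Z$ has the increments of a standard Brownian motion. A *window* is a function $Z(\phi)+a\phi^2-b\phi$ on a closed interval shorter than $\pi$, where $a$, $b$ and the endpoints are rational. By the Cameron–Martin theorem, its increments have a law equivalent to that of the increments of $Z$. Let $\mathcal L$ be the set of directions that minimize $Z(u)-u't$ for some $t$. This set depends only on $Z_0$.

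(14) *Almost surely, each point of $\mathcal L$ is the unique, interior minimizer of windows on arbitrarily short intervals.*

Indeed, $u't+a\phi^2$ is convex in $\phi$ for large $a$. So $Z+a\phi^2$ has a supporting line at the given point, and touches its convex minorant there. Inside an interval, Brownian motion touches its convex minorant only at isolated vertices, where the slope jumps (Groeneboom 1983; Abramson et al. 2011, Propositions 10 and 15). Choosing $b$ within the jump proves (14).

The minimizer of a window has a density. Hence $\mathcal L$ is countable and almost surely avoids any given null set. In particular its points are irrational. By Khinchin's theorem on approximation of almost all numbers (Khinchin 1964), each $u\in\mathcal L$ admits vectors $q_j$ with $|q_j|\to\infty$ and
$$|u_{q_j}-u|=O\big(1/(|q_j|^2\log|q_j|\log\log|q_j|)\big).$$
Lévy's modulus of continuity, $O(\sqrt{\delta\log(1/\delta)})$, then gives

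$$(15)\qquad |q_j|\,|u_{q_j}-u|\to0,\qquad |q_j|\,|Y(u_{q_j})-Y(u)|\to0.$$

Let $y=\max D$. Call $u$ *tight* at $t\in M$ if either (i) $u=u_q$ and $f_q(t)=y$, or (ii) $Y(u)-u't=y$. Every $t\in M$ has a tight direction, because the infimum in (4) is either attained or approached as $|q|\to\infty$. A direction of type (ii) belongs to $\mathcal L$, since $D_0(t)\ge y$.

(16) *Almost surely, only one direction is tight at any point of $M$.*

First we attach to each $u$ that is rational or in $\mathcal L$ a null set $E_u\subset\mathbf R$, such that tightness implies $Y(u)-y\in E_u$. For $u=u_q$ take $(\mathbf Z+\frac12)/|q|$. In case (ii) put $\beta=Y(u)-y=u't$. By (15),
$$0\le|q_j|(f_{q_j}(t)-y)=o(1)-\psi(q_j't),\qquad q_j't=|q_j|\beta+o(1).$$
So the fractional part of $|q_j|\beta$ lies in $[\frac18,\frac38]$ only finitely often. Let $E_u$ be the set of $\beta$ with this property. By the Riemann–Lebesgue lemma, this fractional part lies in $[\frac18,\frac38]$ on asymptotically a quarter of any set of finite positive measure. Hence $E_u$ is null.

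Fix $Z_0$ in (10). Then $y$ is a Lipschitz function of $\gamma$. The gradient of a Lipschitz function vanishes almost everywhere on the inverse image of a null set (Lieb and Loss 2001, Theorem 6.19). Apply this to the countably many functions $\gamma\mapsto Y(u)-y$. For almost every $\gamma$, each tight direction satisfies $\lambda u=\nabla y$. This proves (16).

*Suppose the tight direction $u$ is irrational.* Let $t\in M$, so that $f_q(t)>y$ for all $q$. If $t\notin\mathbf Q^2$, the vectors $q$ with $q't\in\mathbf Z$ lie on one rational line. Choose $s$ orthogonal to that line with $u's<0$. For each fixed $q$, we have $f_q(t+\varepsilon s)=f_q(t)$ when $\varepsilon$ is small.

Take an open arc $I$ about $u$ on which $v's\le-c<0$. Off $I$ we have $Y(v)-v't\ge y+\delta$ for some $\delta>0$. For $u_q\notin I$ and small $\varepsilon>0$, all but finitely many $f_q(t+\varepsilon s)$ therefore exceed $y+\delta/2$, and the others are unchanged. For $u_q\in I$,
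$$f_q(t+\varepsilon s)\ge\max\{f_q(t),\ y+c\varepsilon-1/(2|q|)\}.$$
Thus $D(t+\varepsilon s)>y$, which is impossible. So the convex set $M$ contains only rational points, and must be a single rational point.

*Suppose the tight direction is $u_q$.* Then $D_0\ge y+\delta$ on an open neighborhood of $M$, for some $\delta>0$. On that neighborhood, $f_{\tilde q}\ge y+\delta/2$ whenever $|\tilde q|>1/\delta$. Each remaining inequality $f_{\tilde q}\ge y$ bounds $\tilde q't$ by an integer. These finitely many inequalities define a rational polyhedron in which $M$ is both open and closed. So $M$ is that polyhedron.

In both cases $M$ has the stated form. Since $t^*$ has a density, $M\ne\{t^*\}$ and $\Delta>0$ almost surely.

To show that $M_n=M$ with high probability, we need only treat the second case. The finite description of $M$ has three consequences:

- A point outside $M$ violates one of the integer bounds, so $\sup_{t\notin M}D(t)<y$.
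- On $M$, the function $D_0$ and all the $f_{\tilde q}$ with $\tilde q\ne q$ exceed $y$ by a fixed amount.
- On $M$ we have $f_q=y<D_0$. So $k=\lceil q't\rceil$ is constant and $\psi(q't)>0$. By compactness, $k-1<q't\le k-1+a$ on $M$ for some rational $a<\frac12$.

The first consequence and (5) give $M_n\subset M$ with probability tending to one. The value $F_n(u_q,t)$ is the same for all $t\in M$, and it tends to $y$. It remains to show that no other direction gives a smaller value.

Fix $\varepsilon>0$. By (11), (12) and the last two consequences,
$$\liminf_n\ \inf\{Y(u)-u't-e_n(u,t):t\in M,\ |u-u_q|\ge\varepsilon/\sigma\}>y.$$
By (13), only smaller tilts matter. There are countably many choices of $(q,k,a)$, so the following assertion suffices.

(17) *Fix $q$, $k$, $a<\frac12$, and a bounded set of $t$ with $k-1<q't\le k-1+a$. The probability that $F_n(u,t)<F_n(u_q,t)$ for some such $t$ and some $|u-u_q|<\varepsilon/\sigma$ tends to zero as $n\to\infty$ and then $\varepsilon\to0$.*

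Such a $u$ is a positive multiple of $q+w/(r\sigma)$, where $w$ is one of the two unit vectors orthogonal to $q$ and $r\ge1/(2|q|\varepsilon)$. Put $\eta(x)=w'(x-\theta)/\sigma$. For large $n$ we have $|\eta(t)|\le1$. If $j\le r<j+1$, tilting adds to the half plane every lattice point of
$$A_j=\{q'x=k-1,\ \eta(x)\ge a(j+1)+1\},$$
and removes only points of
$$L_j=\bigcup_{l\ge0}\{q'x=k+l,\ \eta(x)\le1-(l+1-a)j\}.$$
Count the lattice points of $A_j$ with $\eta$ within one unit of its lower bound, and apply the normal tail bound to $L_j$. For $j\ge4$ and large $n$,
$$\mathbf P\{X_1\in A_j\}\ge\frac c\sigma e^{-(a(j+1)+3)^2/2},\qquad \mathbf P\{X_1\in L_j\}\le\frac K\sigma e^{-((1-a)j-2)^2/2}.$$
Condition on the number of observations in $A_j\cup L_j$. By Markov's inequality, $L_j$ holds the majority of them with probability at most $2\mathbf P\{X_1\in L_j\}/\mathbf P\{X_1\in A_j\}$. Because $a<\frac12$, these ratios are summable in $j$, uniformly in $n$. This proves (17).

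Finally we exhibit a set $M$ with interior. Place wells at $q_1=(1,0)$, $q_2=(0,1)$, $q_3=-(1,3)$, with
$$w_1=-2.75,\qquad w_2=-3.5,\qquad w_3=-3+2.25/\sqrt{10}.$$
Suppose $Y$ is within $0.01$ of $W$, and put $y_0=Y(q_2)+\frac12$. If $t_2>-1$ then $f_{q_2}(t)\le y_0$. If $t_2\le-1$ then either $t_1>0$ or $q_3't\ge3$, and so $D(t)<-3.05<y_0$. At $t=(-0.1,-0.55)$, every $w_i-u_{q_i}'t$ is at least $-2.95$. For small caps, near this point $f_{q_2}=y_0$ and all other $f_q$ are larger. So the point is interior to $M$. ∎

**Proof of (7):** The main step is a bound for near zeroes. It uses a Cameron–Martin shift to compare a small value probability with the location of an extremum, an idea used by Molchan (1999) for fractional Brownian motion.

(18) *For $0<\delta<1$ there is a constant $K$ such that $\mathbf P\{R(u)<\varepsilon\}\le K\varepsilon^{2(d-1)(1-\delta)}$ for all $u$ and $\varepsilon>0$.*

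Let $S$ be the sphere and fix $\kappa>0$. For continuous $f$ and closed $A\subset S$, put
$$V(f,A)=\max_t\Big\{\min_{v\in A}[f(v)-v't]-\kappa|t|^2\Big\}.$$
The criterion is strictly concave. Call an open cap $U$ *essential* for $f$ if $V(f,S\setminus U)>V(f,S)$. At the maximizer for $S$, the vector $-2\kappa t$ is a convex combination of at most $d+1$ minimizing directions. These directions alone give the same value, so an essential cap contains one of them. By rotation invariance and Fubini's theorem, a given cap of radius $r$ is essential for $Z$ with probability $O(r^{d-1})$.

We may suppose $\varepsilon$ small. Let $U$ have center $u$ and radius $r=\varepsilon^2$. Take a smooth odd $g$, supported in $U\cup-U$ and nonnegative on $U$, with $g(u)=\varepsilon$ and with $j$th derivatives $O(\varepsilon r^{-j})$. Let $t_\kappa$ be the maximizer for $V(Z,S)$, and let $R_\kappa(u)$ be the excess of $Z(u)-u't_\kappa$ over its minimum.

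Suppose $R_\kappa(u)<\varepsilon$ and $-U$ is not essential for $Z$. Then $t_\kappa$ is also the unique maximizer when $-U$ is deleted. Since $Z-g\le Z$ off $-U$, the criterion for $Z-g$ is below $V(Z,S)$ at every $t\ne t_\kappa$. The direction $u$ shows that it is also below at $t_\kappa$. Hence
$$V(Z-g,S)<V(Z,S)\le V(Z,S\setminus U)\le V(Z-g,S\setminus U),$$
and $U$ is essential for $Z-g$.

Let $a_k$ be the $L^2$ norm of the degree $k$ component of $g$. Its squared Cameron–Martin norm $\|g\|^2$ is of order
$$\sum k^da_k^2\le\Big(\sum a_k^2\Big)^{3/4}\Big(\sum k^{4d}a_k^2\Big)^{1/4}=O(\varepsilon^2r^{d-1}r^{-d})=O(1).$$
For any event $\mathcal A$, the Cameron–Martin formula and Hölder's inequality give
$$\mathbf P\{Z-g\in\mathcal A\}\le\mathbf P\{Z\in\mathcal A\}^{1-\delta}e^{\|g\|^2/(2\delta)}.$$
So (18) holds for $R_\kappa$, uniformly in $\kappa$. As $\kappa\to0$, $R_\kappa(u)\to R(u)$, and Fatou's lemma gives (18).

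For $d\ge3$ and $\delta<\frac14$, the exponent in (18) exceeds $d$. By (9),

$$(19)\qquad \mathbf P\{\Delta>0\}\le\sum_q\mathbf P\{\lambda|q|R(u_q)<\tfrac12\}\le K'\lambda^{-2(d-1)(1-\delta)}.$$

For the lower bound, note that $R$ has a zero and is Hölder continuous of every order $\alpha<\frac12$. By rotation invariance, $\mathbf P\{R(u)<\varepsilon\}\ge c\varepsilon^{(d-1)/\alpha}$ for small $\varepsilon$. Take $q=(1,0,\dots,0)$. By (10), the probability that $\psi(q't^*)\ge\frac14$, given $R$, tends uniformly to $\frac14$ as $\lambda\to\infty$. So $q$ is a cut with probability at least $c'\lambda^{-(d-1)/\alpha}$. This identifies the exponent.

Now fix any $\lambda$. The event $C<-2$ has positive probability, because $-C$ is the uniform distance from $Y$ to the linear functions. By (18), (19) and the Borel–Cantelli lemma, only finitely many $q$ have $\lambda|q|R(u_q)<\frac12$, and their directions lie in $O=\{0<\lambda R<1\}$. From a fixed countable family choose a smooth $g_0$ with values in $[0,1]$, supported in $O$ and equal to one at these directions. Put $g(u)=g_0(u)-g_0(-u)$.

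Since $\lambda R(u)+\lambda R(-u)=-2C$, on the event $C<-2$ we have $\lambda R>3$ on $-O$. Adding $g$ to $Y$ therefore preserves the zeroes, $t^*$ and $C$, and leaves no cut. For some fixed $g$, then, $Y+g$ has $\Delta=0$ with positive probability. By equivalence of laws, so does $Y$.

The last assertions of (7) follow from (5), because $t^*$ has a density. ∎

**Proof of (8):** We describe $R$ near its zeroes, obtain a Poisson limit for the cuts, and compare $\Delta$ with the shortest cut.

The zeroes lie in $\mathcal L$. No two are antipodal, because $C<0$. As in Nolan (1988), three of them surround the origin. Hence

$$(20)\qquad D_0(t)\le C-c|t-t^*|,$$

where $c>0$ depends only on $Z$.

Almost surely there is no fourth zero. By (14), four zeroes would be the minimizers $u_i$ of four windows whose intervals are disjoint modulo $\pi$. Condition on the increments within these intervals, which determine the $u_i$. The independent increments over the four gaps, together with oddness, make $(Z(u_i))_{i\le4}$ a nondegenerate normal vector. It almost surely avoids the three dimensional space of vectors $(b+u_i't)_{i\le4}$.

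(21) *As $\lambda\to\infty$, the points $(\lambda^{-2}\log|q|,\ \lambda|q|R(u_q))$ converge to a Poisson process that gives mean $36x\rho^2/\pi$ to $[0,x]\times[0,\rho]$.*

Fix three windows with intervals disjoint modulo $\pi$, and let $\phi_i$ be their minimizers. By (14), it suffices to prove (21) conditionally on any event of positive probability on which the $\phi_i$ are the zeroes.

Given the location of its minimum, Brownian motion splits into two independent meanders (Denisov 1983). A meander is absolutely continuous with respect to the three dimensional Bessel process (Imhof 1984). So the joint law of the $\phi_i$ and of the six paths rising from the three minima is absolutely continuous with respect to the following *reference law*:

- The $\phi_i$ are independent. Each chooses an octant at random, and after a lattice symmetry $\tan\phi_i$ has the Gauss density $1/((1+x)\log2)$ on $(0,1)$.
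- The six paths are initial pieces of $|B_{i,\pm}|/\sqrt\pi$, where the $B_{i,\pm}$ are Brownian motions in $\mathbf R^3$, independent of each other and of the $\phi_i$.

A window differs from $R$ by a smooth function, and $|B_{i,\pm}(\delta)|/\delta\to\infty$ as $\delta\to0$. Therefore $R(\phi_i\pm\delta)\sim|B_{i,\pm}(\delta)|/\sqrt\pi$. Away from its zeroes $R$ is bounded below, so in (21) we may replace $R$ by these paths. By approximation of densities in $L^1$, it is enough to treat the reference law conditioned on a product event. Such an event specifies the octants and finitely many continued fraction digits of each $\tan\phi_i$, and restricts finitely many values of the $B_{i,\pm}$.

Let $\alpha_m$ be the digits of $\tan\phi_i$, and $b_m$ the denominators of its convergents. We use three classical facts (see Iosifescu and Kraaikamp 2002).

- As $N\to\infty$, the points $(m/N,N/\alpha_m)$ converge to a Poisson process of intensity $1/\log2$, even given finitely many digits. This is the Doeblin–Iosifescu law. Its two dimensional form follows from $\psi$-mixing of the digits and Theorem 5.7.2 of Leadbetter, Lindgren and Rootzén (1983).
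- Almost surely $m^{-1}\log b_m\to\pi^2/(12\log2)$ (Lévy).
- A reduced fraction $a/b$ with $b|b\tan\phi_i-a|<\frac12$ is a convergent (Legendre). For the $m$th convergent this quantity lies between $1/(\alpha_{m+1}+2)$ and $1/\alpha_{m+1}$.

For $q=(b,a)$ at a small angle $\delta$ from $\phi_i$, we have $|q|^2\delta\sim b|b\tan\phi_i-a|$. Put $z=\lambda^2|q|^2\delta$ and $N=\lambda^2$. The three facts show that the points $(\lambda^{-2}\log|q|,z)$ converge to a Poisson process of intensity $12/\pi^2$, independently for each $i$.

For the points in a bounded region, the angles $\delta$ tend to zero and their ratios tend to zero or infinity. So the Gaussian vectors $B_{i,\pm}(\delta)/\sqrt\delta$ are asymptotically independent, of each other and of the conditioning. The second coordinate in (21) is thus $\chi\sqrt{z/\pi}$, with independent marks $\chi$ distributed as the length of a standard normal vector in $\mathbf R^3$.

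Points with large $z$ are negligible. Under the reference law, the expected number with $z>K$ that land in $[0,x]\times[0,\rho]$ is at most a constant times
$$\sum_{|q|\le e^{x\lambda^2}}(\lambda|q|)^{-2}\int_K^\infty z^{-3/2}\,dz=O(K^{-1/2}),$$
uniformly in $\lambda\ge1$. The conditioning changes only the constant. The limit is therefore Poisson, with mean $3(12/\pi^2)\,x\,\pi\rho^2\,\mathbf E\chi^{-2}$. Since $\mathbf E\chi^{-2}=1$, this proves (21).

Now condition on $Z_0$. The vectors $q$ that contribute to a bounded region in (21) have widely separated lengths, so any fixed nontrivial integer combination of them is nonzero with probability tending to one. By (10) and characteristic functions, the numbers $q't^*$ are asymptotically independent and uniform modulo one. By (9), the values $\lambda^{-2}\log|q|$ of the cuts converge to a Poisson process of rate
$$\frac{36}\pi\int_0^{1/2}\rho^2\,d\rho=\frac3{2\pi}.$$

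Let $q$ be the shortest cut. Then $\lambda^{-2}\log|q|$ has the exponential limit stated in (8). Let $m_1$ be the difference between the two sides of (9), and $m_2$ the distance from $q't^*$ to $\mathbf Z$. The same Poisson limit shows that both are bounded away from zero in probability.

No shorter vector is a cut, so $D(t^*)\ge C-1/(2|q|)$. If $|t-t^*|<m_2/|q|$ then
$$D(t)\le f_q(t)=f_q(t^*)=C-m_1/|q|.$$
For all other $t$, use (20). It follows that
$$\min(m_1,cm_2)\le|q|\Delta\le\tfrac12.$$
So $\log(1/\Delta)=\log|q|+O_p(1)$, and (8) follows. ∎

## Remarks

For exact normal data, the rule that selects among deepest points does not affect the limit. By (6), for rounded data in the plane it does. With positive limiting probability, $M_n$ has diameter of the same order as the sampling error.

The set $\{D\ge y\}$ is obtained by rounding the right side of each inequality $q't\le|q|(Y(u_q)-y)$ to the nearest integer. Rounding valid inequalities down instead is the Chvátal–Gomory operation of integer programming, which turns every compact convex set into a rational polytope (Dadush, Dey and Vielma 2014). By (7), rounding to the nearest integer can leave an irrational point when $d\ge3$.

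Normality enters through (11) and (17). We make no claim for other spherical distributions, where the sawtooth $\psi$ would be smoothed by a different kernel. The limits as $\lambda\to\infty$ in (7) and (8) are taken after $n\to\infty$. By (20), Theorem (8) also shows that in the plane all of $M$ lies exponentially close to $t^*$ on a fine grid.

## References

Abramson, J., Pitman, J., Ross, N. and Uribe Bravo, G. (2011), "Convex minorants of random walks and Lévy processes". arXiv:1102.0818.

Bai, Z.-D. and He, X. (1999), "Asymptotic distributions of the maximal depth estimators for regression and multivariate location". *Ann. Statist.* 27.

Dadush, D., Dey, S.S. and Vielma, J.P. (2014), "On the Chvátal–Gomory closure of a compact convex set". *Math. Program.* 145.

Denisov, I.V. (1983), "Random walk and the Wiener process considered from a maximum point". *Teor. Veroyatnost. i Primenen.* 28.

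Groeneboom, P. (1983), "The concave majorant of Brownian motion". *Ann. Probab.* 11.

Imhof, J.-P. (1984), "Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications". *J. Appl. Probab.* 21.

Iosifescu, M. and Kraaikamp, C. (2002), *Metrical Theory of Continued Fractions*, Kluwer, Dordrecht.

Janson, S. (2006), "Rounding of continuous random variables and oscillatory asymptotics". *Ann. Probab.* 34.

Khinchin, A.Ya. (1964), *Continued Fractions*, University of Chicago Press, Chicago.

Koltchinskii, V. (2011), *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*, Springer, Berlin.

Leadbetter, M.R., Lindgren, G. and Rootzén, H. (1983), *Extremes and Related Properties of Random Sequences and Processes*, Springer, New York.

Lieb, E.H. and Loss, M. (2001), *Analysis*, second edition, American Mathematical Society, Providence.

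Massé, J.-C. (2002), "Asymptotics for the Tukey median". *J. Multivariate Anal.* 81.

Minsker, S. and Shen, Y. (2024), "Improved performance guarantees for Tukey's median". arXiv:2410.00219.

Molchan, G.M. (1999), "Maximum of a fractional Brownian motion: probabilities of small values". *Comm. Math. Phys.* 205.

Nolan, D. (1988), "Asymptotics for a multivariate location estimator". Technical Report 149, Department of Statistics, University of California, Berkeley.

Pollard, D. (1990), *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics, Hayward.

Rubin, B. (1999), "Inversion and characterization of the hemispherical transform". *J. Anal. Math.* 77.

Schneeweiss, H., Komlos, J. and Ahmad, A.S. (2010), "Symmetric and asymmetric rounding: a review and some new results". *AStA Adv. Stat. Anal.* 94.
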